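# Lower bounds for aggregated kernel based tests in a regression model with unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far aggregated kernel tests of a zero regression function can be improved when the design density $\nu$ is unknown and only bounded from above. The noise is Gaussian, the alternatives lie in a Haar Besov body of regularity $\delta>1/2$, and rates are squared $\mathbb L^2(\nu)$ separations in the worst case over $\nu$. With $n^{o(1)}$ kernels fixed in advance, the best exponent is $1/2$, whatever the kernels and the calibration. With polynomially many kernels, or even $\exp(n^{o(1)})$, and conditional levels summing to at most $\alpha$, the best exponent is $(4\delta+1)/(4\delta+3)$. Under the same condition on the levels, the classical exponent $4\delta/(4\delta+1)$ is attainable, but only with at least $\exp(n^c)$ kernels for some $c>0$. The lower bounds need no regularity, sign or integrability condition on the kernels, and they also hold over Sobolev balls.

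## 1. Introduction

We consider the two samples

$$Y_i=f(X_i)+\sigma\epsilon_i,\qquad Y_i'=f(i/n)+\sigma\epsilon_i',\qquad i=1,\dots,n,$$

where $n$ is even. The design $X=(X_1,\dots,X_n)$ is i.i.d. with density $\nu$ on $[0,1]$. The errors are independent standard Gaussian variables, independent of $X$. Both $\sigma>0$ and $\nu$ are unknown, and the second sample serves only to estimate $\sigma^2$. The hypotheses are

$$(H_0):\ f=0\qquad\text{and}\qquad (H_1):\ f\neq0,$$

and the size of an alternative is $\|f\|_\nu^2=\int f^2\nu$.

For functions of regularity $\delta$, the classical squared separation rate is $n^{-4\delta/(4\delta+1)}$; see Ingster (1993) and Guerre and Lavergne (2002). Baraud et al. (2003) adapt to $\delta$ by aggregating Fisher tests. Fromont et al. (2013) aggregate kernel tests for Poisson processes, and Bui (2019) carries their method over to the model above, assuming only that $\nu$ is bounded. Albert et al. (2022) and Schrab et al. (2023) treat independence and two-sample problems. In these works, adaptation to the regularity by aggregation costs at most logarithmic factors.

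The closest negative results concern a given kernel. Guerre and Lavergne (2002) prove that integrated conditional moment tests are suboptimal. Balasubramanian et al. (2021) and Hagrass et al. (2024) do the same for maximum mean discrepancy tests, and repair them with kernels that depend on the underlying distribution. Hagrass and Sriperumbudur (2026) aggregate such regularized tests over bandwidths and regularization parameters. One may then ask whether a rich enough collection of fixed kernels adapts to $\nu$ as it adapts to $\delta$. We know of no earlier lower bound over all collections.

In this work we show that it does not, unless the collection is extremely large. Over Haar Besov bodies with $\delta>1/2$, and for tests whose conditional levels sum to at most $\alpha$, the best rates uniform over $\nu\le3$ are the following.

| Number $M$ of kernels | Best squared separation |
|---|---|
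| $\log_2n+2\le M=n^{o(1)}$ | $n^{-1/2+o(1)}$ |
| $5n\le M\le\exp(n^{o(1)})$ | $n^{-(4\delta+1)/(4\delta+3)+o(1)}$ |
| $\ln M\ge 2n^{2/(4\delta+1)}\ln(n+1)$ | $O(n^{-4\delta/(4\delta+1)})$ |

For $\delta=1$ the three exponents are $1/2$, $5/7$ and $4/5$. The second line is our main result. It holds even if the levels are allocated after seeing the design. The lower bound in the first line also shows that the rate stated for the Gaussian kernel in Proposition 3.4 of Bui (2019) needs a further assumption on $\nu$.

Our least favourable designs mix heavy and light cells, an idea that comes from closeness testing (Batu et al., 2013). The main work is to control an arbitrary kernel under its exact conditional quantiles.

Section 2 defines the tests and treats small collections. Section 3 treats large collections, and Section 4 recovers the classical rate. All proofs are in the Appendix.

## 2. Tests based on a small collection of kernels.

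### 2.1 Definition of the testing procedures.

A kernel is any measurable symmetric function $K:[0,1]^2\to\mathbb R$. Let $K_X$ be the matrix with entries $K(X_i,X_j)\mathbf 1\{i\ne j\}$. The statistics of Bui (2019) are

$$T_K=\frac{Y^\top K_XY}{n(n-1)},\qquad \hat\sigma_n^2=\frac1n\sum_{i=1}^{n/2}(Y'_{2i-1}-Y'_{2i})^2,\qquad V_K=\frac{T_K}{\hat\sigma_n^2}.$$

An *aggregated test with $M$ kernels* is a test of the form

$$\Phi=\mathbf 1\{V_{K_m}>q_m(X)\text{ for some }m\le M\}.$$

The kernels may depend on $n$ and on the class of alternatives, but not on $\nu$ or on the data. The critical values $q_m(X)\in(-\infty,+\infty]$ are arbitrary measurable functions of $X$. We set

$$\alpha_m(X)=\mathbb P_{(H_0)}\big(V_{K_m}>q_m(X)\mid X\big),$$

and call $\sup_X\sum_m\alpha_m(X)$ the *total level* of $\Phi$. It bounds the probability of first kind error.

Let $q^{(X)}_{K,1-u}$ be the conditional $(1-u)$ quantile of $V_K$ under $(H_0)$. Given weights with $\sum_me^{-w_m}\le1$, Bui's test $\Phi_\alpha$ uses this quantile for $K_m$ with $u=u_\alpha^{(X)}e^{-w_m}$. Here $u_\alpha^{(X)}\ge\alpha$ is the largest value for which the test has conditional level $\alpha$.

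The class $\mathcal F$ of alternatives consists of the functions with $\|f\|_\infty\le R'$ in one of the following sets.

- **The Besov body $\mathcal B^\delta_{2,\infty}(R)$.** The Haar expansion $f=f_0+\sum_{j\ge0}\Delta_j$ satisfies $|f_0|\le R$ and $\|\Delta_j\|_2\le R2^{-j\delta}$. Here $f_0$ is a constant, $\Delta_j$ is the component of level $j$, and $\|\cdot\|_2$ is the Lebesgue norm.
- **The Sobolev ball $\mathcal S_\delta(R)$.** The function $f\in\mathbb L^1(\mathbb R)\cap\mathbb L^2(\mathbb R)$ satisfies $\int|u|^{2\delta}|\hat f(u)|^2du\le2\pi R^2$.

Let $\mathcal V$ be the set of densities on $[0,1]$ bounded by $3$. For $\beta\in(0,1)$, the uniform squared separation of $\Phi$ is

$$\rho^2(\Phi)=\sup\big\{\|f\|_\nu^2:\ \nu\in\mathcal V,\ f\in\mathcal F,\ \mathbb P_{\nu,f}(\Phi=0)>\beta\big\}.$$

Positive constants $c,C$ may change from line to line. They depend only on $\delta,R,R',\sigma$ and the fixed error probabilities in each statement.

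### 2.2 A lower bound for any calibration.

**Theorem 2.1.** *Let $\delta>0$, $\alpha+\beta<1$, and let $\mathcal F$ be either class. Every aggregated test with $M$ kernels that has level $\alpha$ for all $\nu\in\mathcal V$ satisfies*

$$\rho^2(\Phi)\ge c\,M^{-2\delta-7}\,n^{-1/2}.$$

The Haar kernels attain this exponent. Let $\mathcal D_j$ be the partition into dyadic intervals of length $2^{-j}$, let $\bar J=\lceil\log_2n\rceil$, and put

$$K^{I}(x,y)=\mathbf 1_I(x)\mathbf 1_I(y),\qquad K^{(j)}=2^j\sum_{I\in\mathcal D_j}K^I .$$

**Proposition 2.2.** *Let $\mathcal F$ be the Besov class with $\delta>1/2$. Let $u\in(0,1)$ and $\ell=\ln(3/u)\le n/32$. If the collection contains $K^{(0)},\dots,K^{(\bar J)}$, each with a critical value at most $q^{(X)}_{K,1-u}$, then $\rho^2(\Phi)\le C(\ell/n)^{1/2}$, with $C$ independent of $u$.*

*Comments.*

1. Proposition 3.4 of Bui (2019) states the rate $n^{-4\delta/(4\delta+1)}$ for one Gaussian kernel. By Theorem 2.1 with $M=1$, this fails for $\delta>1/4$ if the constant depends on $\nu$ only through $\|\nu\|_\infty$. The kernel operator is $f\mapsto k_h*(f\nu)$, and the Plancherel step of that proof treats it as $f\mapsto k_h*f$.
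2. Bui's results on projection kernels use a family that is orthonormal in $\mathbb L^2(\nu)$. They require $\nu$ to be known and are not contradicted.

## 3. Aggregated tests based on large collections of kernels.

### 3.1 The lower bound.

**Theorem 3.1.** *Let $\delta>1/2$, $\bar\alpha+\beta<1$, and let $\mathcal F$ be either class. There is $n_0$ such that, for all $n\ge n_0$ and all $M$, every aggregated test with $M$ kernels and total level at most $\bar\alpha$ satisfies*

$$\rho^2(\Phi)\ge\frac{c}{\ln^4(Mn)}\;n^{-\frac{4\delta+1}{4\delta+3}}.\tag{1}$$

**Corollary 3.2.** *Under the same assumptions on $\delta,\bar\alpha,\beta,\mathcal F$ and $n$, Bui's exactly calibrated test $\Phi_\alpha$ satisfies (1) in each of the following cases:*

*(a) some kernel $K_m$ vanishes nowhere and $\alpha e^{w_m}\le\bar\alpha$;*

*(b) $\alpha\le\bar\alpha/M$, with arbitrary kernels and weights.*

*Comments.*

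1. Consider Bui's weights $e^{-w_m}=6/(\pi^2m^2)$, with a constant or Gaussian first kernel. Case (a) applies when $\pi^2\alpha/6<1-\beta$, whatever the other kernels are.
2. Bui's non-asymptotic bounds depend on $\alpha$ through $\ln(2/\alpha)$ and are stated for $n\ge32\ln(2/\alpha)$. By case (b), a bound $C\ln^p(n/\alpha)\,n^{-\kappa}$ valid in that range for a collection of polynomial size must have $\kappa\le(4\delta+1)/(4\delta+3)$.
3. The theorem does not cover an exact calibration at fixed $\alpha$ whose total level reaches $1-\beta$. In that case we only have Theorem 2.1.

### 3.2 The aggregation of localized kernels.

Adding one kernel for each dyadic interval attains the exponent in (1).

**Theorem 3.3.** *In the setting of Proposition 2.2, suppose that the collection also contains $K^I$ for all $I\in\mathcal D_j$ and $j\le\bar J$, each with a critical value at most $q^{(X)}_{K,1-u}$. Then, with $C$ independent of $u$,*

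$$\rho^2(\Phi)\le C\,(\ell/n)^{\frac{4\delta+1}{4\delta+3}}.$$

*Comments.*

1. This collection has $M\le5n$ kernels and does not depend on $\delta$, $R$, $R'$ or $\sigma$. Using the quantiles with $u=\alpha/M$ gives total level at most $\alpha$. The bound also applies to $\Phi_\alpha$, with $u=\alpha\min_me^{-w_m}$. Together with the preceding results, this proves the first two lines of the table.
2. The exponent has a simple interpretation. Take $D$ cells, give a random half of them a density of order $\eta$, and put the signal there. Regularity allows $\|f\|_\nu^2\approx\eta D^{-2\delta}$. A kernel spread over many cells collects the noise of the heavy ones and needs $\|f\|_\nu^2\gtrsim\sqrt D/(n\eta)$. A kernel on one cell needs $\|f\|_\nu^2\gtrsim D/n$. The three quantities agree for $\eta=D^{-1/2}$ and $D=n^{2/(4\delta+3)}$.

## 4. Recovering the classical rate.

Let $D=2^J$ with $n^{2/(4\delta+1)}\le D<2n^{2/(4\delta+1)}$. To a vector of counts $N=(N_I)_{I\in\mathcal D_J}$ we attach groups of cells. Each cell with $N_I\ge2$ is a group. The cells with $N_I=1$ are joined in consecutive pairs from left to right, and a remaining one is discarded. With $N_G$ the count of the group $G$, set

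$$K^N(x,y)=\sum_G\frac{\mathbf 1_G(x)\mathbf 1_G(y)}{N_G}.$$

There are at most $(n+1)^D$ such kernels. The test gives the critical value $q^{(X)}_{K^N,1-\alpha}$ to the kernel indexed by the observed counts, and $+\infty$ to the others.

**Proposition 4.1.** *Let $\mathcal F$ be the Besov class with $\delta>1/2$, and let $n\ge32\ln(3/\alpha)$. This test has total level at most $\alpha$ and satisfies $\rho^2(\Phi)\le Cn^{-4\delta/(4\delta+1)}$.*

*Comments.* Normalizing by the observed counts is a known device. It underlies the Fisher tests of Baraud et al. (2003) and the closeness test of Chan et al. (2014). The proposition places it within our class of tests. Conversely, by (1), a test of total level at most $\alpha<1-\beta$ with this exponent needs

$$\ln M\ge n^{\frac{4\delta-1}{4(4\delta+1)(4\delta+3)}-o(1)}.$$

We do not determine the exact rates between the three ranges of the table.

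## Appendix A. Preliminaries.

Dividing the observations by $\sigma$, we assume $\sigma=1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf f=(f(X_i))_{i\le n}$.

For a standard Gaussian vector $Z$, a real vector $b$ and $x>0$,

$$\mathbb P\Big(\sum_ib_i(Z_i^2-1)>2|b|\sqrt x+2x\max_i(b_i)_+\Big)\le e^{-x}.\tag{2}$$

This is Lemma 1 of Laurent and Massart (2000), whose proof applies to weights of either sign. For $x\ge1$ the threshold is at most $4x|b|$.

**Designs.** Let $D$ be a power of two and $I_k=[k/D,(k+1)/D)$ for $0\le k<D$. Given a set $L$ of indices and $\eta\in(0,1]$, call $I_k$ *light* if $k\in L$ and *heavy* otherwise. Let $\nu_L$ be the density proportional to $\eta$ on light cells and to $1$ on heavy cells. Then $\nu_L\ge\eta$, and $\nu_L\in\mathcal V$ if at least $D/3$ cells are heavy.

We generate $X$ by thinning. Take independent uniform points $\xi_1,\xi_2,\dots$ and independent Bernoulli($\eta$) marks $\omega_1,\omega_2,\dots$. The point $\xi_i$ is kept if its cell is heavy or $\omega_i=1$. The first $n$ kept points form a sample from $\nu_L$.

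**Alternatives.** In the Besov case, let $\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. In the Sobolev case, let $\psi$ be a nonzero smooth function with compact support in $(0,1)$ and $|\psi|\le1$. Put $\psi_k(x)=\psi(Dx-k)$ and $f=\sum_{k\in L}a_k\psi_k$. Then

$$\|f\|_{\nu_L}^2\ge\frac{c\,\eta}{D}\sum_{k\in L}a_k^2,\tag{3}$$

and there is $c_1>0$ such that

$$D^{2\delta-1}\sum_{k\in L}a_k^2\le c_1\ \text{ and }\ \max_{k\in L}|a_k|\le c_1\quad\Longrightarrow\quad f\in\mathcal F.\tag{4}$$

In the Besov case, (4) holds because $f$ has a single Haar level. In the Sobolev case, $\|f^{(p)}\|_2^2=D^{2p-1}\|\psi^{(p)}\|_2^2\sum a_k^2$, and Hölder's inequality in the Fourier domain interpolates between $p=0$ and $p=\lceil\delta\rceil$.

**The second sample.** The differences $Y'_{2i-1}-Y'_{2i}$ are independent Gaussian variables. The sum of their squared means is at most $2\|f\|_\infty$ times the total variation of $f$. Replacing $\hat\sigma_n^2$ by its null version therefore changes any probability by at most

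$$C\Big(\max_{k\in L}|a_k|\sum_{k\in L}|a_k|\Big)^{1/2}.\tag{5}$$

## Appendix B. Proof of Theorem 2.1.

Let $\gamma=(1-\alpha-\beta)/5$ and $b=2/\gamma$. Let $D$ be the smallest power of two with $D\ge4M(b+1)/\gamma$. Take $\eta=n^{-1/2}$ and $L=\{k\}$, with $k$ uniform. Let $f=a\psi_k$, where $a=c_0D^{-\delta-3}$.

For $c_0$ small, (3) and (4) give $f\in\mathcal F$ and $\|f\|_{\nu_L}^2\ge cM^{-2\delta-7}n^{-1/2}$. By (5), we may use the null version of $\hat\sigma_n^2$ at a cost of at most $\gamma$.

Put $n_1=n+\lfloor bn/D\rfloor\le2n$. Let $\Omega_1$ be the event that at most $bn/D$ of $\xi_1,\dots,\xi_{n_1}$ lie in $I_k$. Markov's inequality gives $\mathbb P(\Omega_1^c)\le\gamma$. On $\Omega_1$, the sample $X$ is a subsequence of these points, and it contains every $\xi_i\notin I_k$ with $i\le n$.

Fix a kernel $K$ of the collection, and let $A_{ij}=|K(\xi_i,\xi_j)|\mathbf 1\{i\neq j\}$ for $i,j\le n_1$. Put $r_i=\sum_jA_{ij}^2/\|A\|_F^2$, with the convention $0/0=0$. By exchangeability and the uniform choice of $k$,

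$$\mathbb E\sum_{i\le n_1}r_i\,\mathbf 1\{i>n\text{ or }\xi_i\in I_k\}\le\frac{b+1}{D}.$$

Hence, on an event $\Omega_2$ of probability at least $1-\gamma$, this sum is at most $1/4$ for all $M$ kernels. Deleting the corresponding rows and columns shows that $\|K_X\|_F^2\ge\|A\|_F^2/2$ on $\Omega_1\cap\Omega_2$.

Now let

$$\Gamma=Y^\top K_XY-\epsilon^\top K_X\epsilon=\mathbf f^\top K_X\mathbf f+2\mathbf f^\top K_X\epsilon .$$

A kept point satisfies $|f(\xi_i)|\le a\omega_i$. On $\Omega_1$, the mean of $|\Gamma|$ over $\epsilon$ is therefore at most $a^2\omega^\top A\omega+2a|A\omega|$. Integrating over the marks,

$$\mathbb E_\omega\,\omega^\top A\omega\le\eta^2n_1\|A\|_F\le2\|A\|_F,\qquad \mathbb E_\omega|A\omega|^2\le(\eta^2n_1+\eta)\|A\|_F^2\le3\|A\|_F^2 .$$

For $a\le1$ it follows that $\mathbb P(\Omega_1,\ |\Gamma|>a^{2/3}\|A\|_F)\le6a^{1/3}$.

By Carbery and Wright (2001), a nonconstant polynomial $p$ of degree two in Gaussian variables satisfies $\sup_q\mathbb P(|p-q|\le t\sqrt{\operatorname{Var}p})\le C\sqrt t$ for $t>0$. Apply this to $\epsilon^\top K_X\epsilon$, whose conditional variance is $2\|K_X\|_F^2$. On $\Omega_1\cap\Omega_2$, the decisions of the kernel $K$ for $Y$ and for $\epsilon$ differ with probability at most $Ca^{1/3}$. They coincide if $A=0$.

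The sum over the kernels is at most $CMa^{1/3}\le\gamma$ for $c_0$ small. The power averaged over $k$ is thus at most $\alpha+4\gamma<1-\beta$, and some $k$ gives the required alternative. ∎

## Appendix C. Proof of Theorem 3.1 and Corollary 3.2.

The first lemma says that a matrix fixed before the thinning can favour only a few light cells.

**Lemma C.1.** *Let $\eta=D^{-1/2}$, and let the cells be light independently with probability $1/2$. Fix finitely many points $\xi_i$ and a real matrix $Q$ indexed by them. Let $B_k$ be the sum of $Q_{ij}^2$ over the pairs $i\ne j$ of kept points in $I_k$. For $t\ge1$, with probability at least $1-2e^{-t}$,*

$$\sum_{k\in L}\sqrt{B_k}\le9\sqrt t\,\Big(\sum_kB_k\Big)^{1/2}.$$

*Proof.* Let $b_k^2$ be the same sum before thinning, and relabel the cells so that $b_1\ge\dots\ge b_D$. Put $p=\lceil8t\rceil$. By Cauchy–Schwarz, the first $p$ cells contribute at most $3\sqrt t\,(\sum B_k)^{1/2}$. We may thus assume $D>p$ and $b_p>0$.

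Set $\tilde b_k=\min(b_k,b_p)$ and $S^2=\sum\tilde b_k^2\ge pb_p^2$. Heavy cells have $B_k=b_k^2$, and $\sum\tilde b_k^4\le b_p^2S^2$. Hoeffding's inequality gives

$$\mathbb P\Big(\sum_kB_k<S^2/4\Big)\le\mathbb P\Big(\sum_{k\notin L}\tilde b_k^2<S^2/4\Big)\le e^{-p/8}\le e^{-t}.$$

For $k>p$, the variables $\zeta_k=\mathbf 1\{k\in L\}\sqrt{B_k}$ are independent and lie in $[0,b_p]$. A pair in a light cell is kept with probability $\eta^2$, so $\mathbb E\zeta_k\le\eta b_k$. Hence $\mathbb Ee^{\zeta_k/b_p}\le e^{2\eta b_k/b_p}$. With probability at least $1-e^{-t}$,

$$\sum_{k>p}\zeta_k\le2\eta\sum_{k>p}b_k+tb_p\le2S+\frac{tS}{\sqrt p}\le3\sqrt t\,S.$$

The two bounds give the result. ∎

The upper tail of a quadratic form can vary on a scale much smaller than its Frobenius norm, for instance when a few negative eigenvalues dominate. We must therefore remove a part of low rank, chosen from a list short enough for a union bound. The next lemma, due to Zamarashkin and Osinsky (2018), provides the list. Let $\tau_r(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $r$.

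**Lemma C.2.** *If $A$ has rank at least $r$, there are index sets $U,U'$ of size $r$ such that $A_{UU'}$ is invertible and $Q=A-A_{\cdot U'}A_{UU'}^{-1}A_{U\cdot}$ satisfies $\|Q\|_F\le(r+1)\tau_r(A)$.*

*Proof.* Up to sign, each nonzero entry of $Q$ is a minor of order $r+1$ divided by $\det A_{UU'}$. Let $e_r$ be the elementary symmetric polynomial of degree $r$ in the squared singular values. Average over $U,U'$ with weights proportional to $(\det A_{UU'})^2$. By the Cauchy–Binet formula, the mean of $\|Q\|_F^2$ is at most $(r+1)^2e_{r+1}/e_r\le(r+1)^2\tau_r(A)^2$. ∎

**Lemma C.3.** *Let $A$ be symmetric, $r\ge1$ an integer and $\tau=\tau_r(A)$. Let $0\preceq\Sigma\preceq\theta I$ with $\theta\le1/(138r^2)$. Suppose that a matrix $Q$ satisfies*

$$\operatorname{rank}(A-Q)\le r,\qquad\|Q\|_F\le2r\tau,\qquad|\operatorname{tr}(Q\Sigma)|\le10\theta r\|Q\|_F .$$

*If $Y\sim\mathcal N(0,I+\Sigma)$ and $Z\sim\mathcal N(0,I)$, then for all $q$,*

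$$\mathbb P(Y^\top AY>q)\le e^{207\theta r^3}\,\mathbb P(Z^\top AZ>q)+3e^{-r/16}.$$

*Proof.* For $t\in[0,1]$, put $A_t=(I+t\Sigma)^{1/2}A(I+t\Sigma)^{1/2}$, and define $Q_t$ in the same way. Let $\lambda_i(t)$ be the ordered eigenvalues of $A_t$, and $\lambda_i=\lambda_i(0)$. By Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9), $\lambda_i(t)$ equals $\lambda_i$ times a factor in $[1,1+\theta]$. Write $\lambda_i(1)=\lambda_i(1+\theta_i)$. Then $Y^\top AY$ has the law of $\sum\lambda_i(1+\theta_i)Z_i^2$.

Let $H$ index the $r$ largest $|\lambda_i|$, or all of them if the dimension is smaller than $r$. Then $\tau^2=\sum_{i\notin H}\lambda_i^2$.

*Step 1: the mean shift outside $H$.* An analytic family of symmetric matrices has analytic eigenvalues and orthonormal eigenvectors (Kato, 1976, Chapter II, §6). Put $\Sigma_t=\Sigma(I+t\Sigma)^{-1}$, so that $A_t'=(\Sigma_tA_t+A_t\Sigma_t)/2$. For all but finitely many $t$, and suitable eigenvectors $v_i(t)$,

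$$\frac d{dt}\sum_{i\notin H}\lambda_i(t)=\operatorname{tr}(G_t\Sigma_t),\qquad G_t=\sum_{i\notin H}\lambda_i(t)v_i(t)v_i(t)^\top .$$

The matrix $G_t-Q_t=(G_t-A_t)+(A_t-Q_t)$ has rank at most $2r$. Its Frobenius norm is at most $2\tau+4r\tau$. Since $\operatorname{tr}(Q_t\Sigma_t)=\operatorname{tr}(Q\Sigma)$, integration over $t$ gives

$$\Big|\sum_{i\notin H}\lambda_i\theta_i\Big|\le20\theta r^2\tau+\theta\sqrt{2r}\,(2+4r)\tau\le30\theta r^2\tau .$$

By (2), with probability at least $1-e^{-r}$,

$$\sum_{i\notin H}\lambda_i\theta_iZ_i^2\le34\theta r^2\tau.\tag{6}$$

*Step 2: a small change of variances dominates this shift.* If $\tau=0$, put $y=0$. Otherwise, put

$$\lambda_*=\min_{i\in H}|\lambda_i|,\qquad S^2=r\lambda_*^2+\tau^2,\qquad y_i=\operatorname{sign}(\lambda_i)\frac{\min(|\lambda_i|,\lambda_*)}S .$$

Then $|y|=1$, $\sum y_i^4\le1/r$ and $\lambda_iy_i\ge Sy_i^2\ge\tau y_i^2$. Apply (2) with $b_i=-y_i^2$. With probability at least $1-e^{-r/16}$,

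$$\sum_i\lambda_iy_iZ_i^2\ge\tau/2.\tag{7}$$

This is also true when $\tau=0$. Define $d_i=\theta_i\mathbf 1\{i\in H\}+68\theta r^2y_i$. When (6) and (7) hold,

$$\sum_i\lambda_i(1+\theta_i)Z_i^2\le\sum_i\lambda_i(1+d_i)Z_i^2 .$$

*Step 3: change of measure.* We have $|d|\le69\theta r^2\le1/2$. Let $\tilde Z_i=\sqrt{1+d_i}\,Z_i$. The log-likelihood ratio of the law of $\tilde Z$ to that of $Z$, evaluated at $\tilde Z$, is

$$\frac12\sum_i\big(d_iZ_i^2-\ln(1+d_i)\big)\le\frac12\sum_id_i(Z_i^2-1)+\frac12|d|^2 .$$

By (2), it is at most $3r|d|\le207\theta r^3$ with probability at least $1-e^{-r}$. Therefore

$$\mathbb P\Big(\sum_i\lambda_i\tilde Z_i^2>q\Big)\le e^{207\theta r^3}\,\mathbb P\Big(\sum_i\lambda_iZ_i^2>q\Big)+e^{-r}.$$

Adding the failure probabilities of (6) and (7) concludes the proof. ∎

**Proof of Theorem 3.1.** Let $D$ be the power of two with $n^{2/(4\delta+3)}\le D<2n^{2/(4\delta+3)}$. Set

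$$\eta=D^{-1/2},\qquad W=\ln(Mn),\qquad r=\lceil32W\rceil,\qquad a^2=D^{-2\delta}W^{-4}.$$

Draw $L$ as in Lemma C.1. Let $f=a\sum_{k\in L}g_k\psi_k$, with independent standard Gaussian $g_k$. All terms $o(1)$ below are uniform in $M$ and in the test.

By (3), (4) and the law of large numbers, with probability $1-o(1)$,

$$\nu_L\in\mathcal V,\qquad f\in\mathcal F,\qquad\|f\|_{\nu_L}^2\ge c\eta a^2\ge cW^{-4}n^{-\frac{4\delta+1}{4\delta+3}}.\tag{8}$$

The mean of (5) is at most $C(D^{1-2\delta}\ln D)^{1/2}=o(1)$. We therefore use the null version of $\hat\sigma_n^2$.

Let $N_k$ be the number of sample points in $I_k$, and $\bar N=8D^{2\delta}$. Note that $n\eta/D\le D^{2\delta}$ and $\bar N\ge D$. By binomial tail bounds, with probability $1-o(1)$ the thinning uses at most $4n$ points and $N_k\le\bar N$ for all $k\in L$.

Conditionally on $L$ and on the thinning, $Y\sim\mathcal N(0,I+\Sigma)$, where

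$$\Sigma_{ij}=a^2\sum_{k\in L}\psi_k(X_i)\psi_k(X_j).$$

On the preceding event, $\Sigma\preceq\theta I$ with $\theta=a^2\bar N=8W^{-4}$.

We now list matrices that depend on $\xi_1,\dots,\xi_{4n}$ only. For each kernel, form its matrix on these points, with zero diagonal. Take the residual of Lemma C.2 for every invertible submatrix of order $r$, and restrict it to the first $n'$ points for every $n'\le4n$. The list has at most $4nM(4n)^{2r}\le e^{r^2/2}$ members. Apply Lemma C.1 with $t=r^2$, conditionally on the points. With probability $1-o(1)$, its conclusion holds for every member.

Work on these events, and fix a kernel $K$ of the collection. If $K_X$ has rank less than $r$, take $Q=0$. Otherwise take the residual $Q$ given by Lemma C.2 for $K_X$. It is the restriction to the kept points of a member of the list, with $n'$ the index of the $n$-th kept point. Separating the off-diagonal and diagonal entries, and using Cauchy–Schwarz,

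$$|\operatorname{tr}(Q\Sigma)|\le a^2\sum_{k\in L}N_k\sqrt{B_k}+a^2\sqrt{D\bar N}\,\|Q\|_F\le10\theta r\|Q\|_F .$$

Since $\theta r^3\le C/W=o(1)$, Lemma C.3 applies to every kernel for $n$ large. Use it with $q=n(n-1)q_m(X)\hat\sigma_n^2$, integrate over $\hat\sigma_n^2$, and sum over $m$. The conditional probability of rejection is at most

$$e^{C/W}\sum_m\alpha_m(X)+3Me^{-r/16}\le\bar\alpha+o(1).$$

The power averaged over $(L,g)$ is thus at most $\bar\alpha+o(1)$. For $n$ large, some pair $(\nu_L,f)$ satisfying (8) has power less than $1-\beta$. ∎

**Proof of Corollary 3.2.** The test $\Phi_\alpha$ has conditional level $\alpha$, so $\alpha_m(X)\le\alpha$ for every $m$. This settles (b). In case (a), $V_{K_m}$ has a continuous conditional null law, so $u_\alpha^{(X)}e^{-w_m}=\alpha_m(X)\le\alpha$. The sum of the conditional levels is at most $u_\alpha^{(X)}\le\alpha e^{w_m}\le\bar\alpha$. ∎

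## Appendix D. Proof of Proposition 2.2 and Theorem 3.3.

The matrix $K_X$ has trace zero. By (2), under $(H_0)$ we have $\epsilon^\top K_X\epsilon\le4\ell\|K_X\|_F$ and $\hat\sigma_n^2\ge1/2$, except with conditional probability at most $e^{-\ell}+e^{-n/32}\le u$. Hence

$$q^{(X)}_{K,1-u}\le\frac{8\ell\,\|K_X\|_F}{n(n-1)}.\tag{9}$$

We first follow the argument of Proposition 2.1 in Bui (2019). Write $s_I=\int_If\nu$ and $p_I=\int_I\nu$. Let $K=\sum_{I\in\mathcal P}K^I$ for a family $\mathcal P$ of disjoint intervals, and put $e=\sum_{\mathcal P}s_I^2$ and $v=(\sum_{\mathcal P}p_I^2)^{1/2}$. Then $\mathbb ET_K=e$, $\mathbb E\|K_X\|_F^2\le n^2v^2$ and $\mathbb E\hat\sigma_n^2\le C$. The variance formula for $U$-statistics gives

$$\operatorname{Var}T_K\le C\Big(\frac1n\sum_{I\in\mathcal P}p_Is_I^2+\frac{v^2}{n^2}\Big)\le C\Big(\frac{ve}n+\frac{v^2}{n^2}\Big).$$

By (9) and the inequalities of Markov and Chebyshev, this kernel rejects with probability at least $1-\beta$ whenever $e>C\ell v/n$. Multiplying a kernel by a positive constant does not change its quantile test.

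Now suppose that $\mathbb P_{\nu,f}(\Phi=0)>\beta$. Since $\sum_{\mathcal D_j}p_I^2\le3\cdot2^{-j}$, we obtain $\sum_{\mathcal D_j}s_I^2\le C\ell2^{-j/2}/n$ for all $j\le\bar J$. By Cauchy–Schwarz, every function $g$ that is constant on the cells of $\mathcal D_j$ satisfies

$$|\langle f,g\rangle_\nu|\le C\,2^{j/4}\sqrt{\ell/n}\,\|g\|_2.\tag{10}$$

For $J\le\bar J$, put $h_J=\sum_{j\ge J}\Delta_j$. Apply (10) to $\Delta_j$ for $J\le j<\bar J$, and use $\|h_{\bar J}\|_\nu^2\le C/n$. This gives

$$|\langle f,h_J\rangle_\nu|\le C\,2^{J(1/4-\delta)}\sqrt{\ell/n}+\frac12\|f\|_\nu^2+\frac Cn.\tag{11}$$

Take $J=0$ in (11) and $g=f_0$ in (10). Since $f=f_0+h_0$, we get $\|f\|_\nu^2\le C\sqrt{\ell/n}$. This proves Proposition 2.2.

For Theorem 3.3, the localized kernels give in addition $s_I^2\le C\ell p_I/n$. Let $P$ replace a function by its $\nu$-mean on each cell of $\mathcal D_J$, and by zero on cells with $p_I=0$. Since $f-Pf=h_J-Ph_J$ in $\mathbb L^2(\nu)$,

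$$\|f\|_\nu^2=\|Pf\|_\nu^2+\langle f,h_J\rangle_\nu-\langle f,Ph_J\rangle_\nu .$$

The first term is $\sum_{p_I>0}s_I^2/p_I\le C\ell2^J/n$, and the second is bounded by (11). For $j\ge J$,

$$\|P\Delta_j\|_2^2\le2^{-J}\sum_{I\in\mathcal D_J}\sup_I\Delta_j^2\le2^{j-J}\|\Delta_j\|_2^2 .$$

As $\delta>1/2$, summing over $j$ gives $\|Ph_J\|_2\le C2^{-J\delta}$, so (10) bounds the third term. Altogether,

$$\|f\|_\nu^2\le C\Big(\frac{\ell\,2^J}n+2^{J(1/4-\delta)}\sqrt{\frac\ell n}\Big).$$

Choosing $2^J$ of order $(n/\ell)^{2/(4\delta+3)}$ proves Theorem 3.3. ∎

## Appendix E. Proof of Proposition 4.1.

Only one critical value is finite, so the total level is at most $\alpha$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the group indicators. The selected kernel has $K_X=\Pi-\operatorname{diag}\Pi$, and the diagonal entries of $\Pi$ are at most $1/2$. Thus $\|K_X\|_F^2\le D$, the operator norm of $K_X$ is at most $1$, and

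$$\mathbb E(Y^\top K_XY\mid X)\ge\tfrac12|\mathbf f|^2-|\mathbf f-\Pi\mathbf f|^2,\qquad\operatorname{Var}(Y^\top K_XY\mid X)\le4|\mathbf f|^2+2D.$$

We bound $\mathbb E|\mathbf f-\Pi\mathbf f|^2$. Groups made of one cell contribute at most $n\|h_J\|_\nu^2\le CnD^{-2\delta}$, with $h_J$ as in Appendix D. The discarded point contributes at most $\|f\|_\infty^2$.

The paired points $x_i<x_i'$ span disjoint intervals. Each cell of $\mathcal D_{j+1}$ contains an endpoint of at most two such intervals that it does not contain entirely. Therefore

$$\sum_i\big(\Delta_j(x_i)-\Delta_j(x_i')\big)^2\le8\cdot2^j\|\Delta_j\|_2^2 .$$

By Minkowski's inequality and $\delta>1/2$, the pairs contribute at most $C$. Hence $\mathbb E|\mathbf f-\Pi\mathbf f|^2\le C(nD^{-2\delta}+1)\le C\sqrt D$.

Since $f$ is bounded, $|\mathbf f|^2\ge n\|f\|_\nu^2/2$ except with probability at most $C/(n\|f\|_\nu^2)$. By (9), the rejection threshold for $Y^\top K_XY$ is at most $C\sqrt D\,\hat\sigma_n^2$. The inequalities of Markov and Chebyshev then give power at least $1-\beta$ whenever $n\|f\|_\nu^2\ge C\sqrt D$. This is the stated rate. ∎
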